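# Exactly Unbiased Tests of Homogeneity of High-Dimensional Normal Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** A test is unbiased if its power never falls below its size. The classical unbiased test of homogeneity of covariance matrices needs fewer variables than observations in each group, whereas the guarantees for high-dimensional Frobenius and maximum tests are asymptotic. We ask how much power must be given up to make unbiasedness exact. For a fixed number of normal populations with comparable sample sizes, the loss can be made arbitrarily small. We construct a test that has exact size and is strictly unbiased once the pooled degrees of freedom $N$ exceed a constant. This constant is not explicit, but it depends on neither the dimension $p$ nor the covariance matrices. Uniformly in both, the test attains the normal-reference power of the weighted Frobenius statistic up to any prescribed error. If $p\to\infty$ and $\log p=o(N)$, it also detects a single entry whose squared standardized difference exceeds $(4+\epsilon)\log p$. In contrast, when $p\ge N$, only tests with constant power can be unbiased conditionally on the pooled covariance matrix.

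*Key words and phrases:* Exact test, high-dimensional covariance matrix, multi-sample comparison, power enhancement, unbiasedness.

## 1. Introduction

A basic requirement of a test is that it rejects a false hypothesis at least as often as a true one. For the equality of normal covariance matrices, this property was established for the modified likelihood ratio test by Sugiura and Nagao (1968) for two populations, and by Perlman (1980) for several. These results are exact, but they require nonsingular sample covariance matrices.

Likelihood ratio methods have been extended to growing dimensions (Jiang and Yang, 2013; Zhang, Hu and Bai, 2019). However, every affine invariant test is trivial once the dimension reaches the pooled degrees of freedom. Tests for that range use the Frobenius norm (Schott, 2007; Li and Chen, 2012), the maximum norm (Cai, Liu and Xia, 2013), or both (Yu, Li and Xue, 2024). Normal-reference calibrations allow general spectra (Zhang, Wang and Zhu, 2022; Wang, 2026), and the one-sample Frobenius test is locally optimal against isotropic dense alternatives (Hansen, Ploberger and Tong, 2026). These are asymptotic results. Permutations and rotations (Langsrud, 2005) give exact size, but they do not guarantee unbiasedness.

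Zheng, Lin, Guo and Yin (2020) compare $K$ populations by a weighted sum of squared Frobenius distances, to which they add a screening term in the manner of Fan, Liao and Yao (2015). Their Corollary 1 lists three properties: asymptotic unbiasedness, consistency against dense differences, and consistency against a single large entry. The first comes from a central limit theorem, so it cannot determine the sign of an excess power smaller than the approximation error. Moreover, screening can only add rejections, including under the null hypothesis.

This raises the question of whether the first property can be made exact while the power of the test is retained. Exact unbiasedness alone is easy to obtain, by applying the classical test to a few fixed coordinates, but this discards most of a dense signal. To our knowledge, the question has not been studied. We answer it for normal populations, fixed $K$, and comparable sample sizes.

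(i) We construct a test with exact size whose power exceeds its size at every alternative, in every dimension. The sample size need only exceed a constant that is free of the dimension and the covariance matrices.

(ii) Up to any prescribed error, the test has at least the power that the weighted Frobenius statistic would have if the sample covariance matrices were normally distributed with known covariance. No eigenvalue condition is needed.

(iii) Sparse power is added with no size distortion and no loss of power at any alternative. When $p\to\infty$ and $\log p=o(N)$, a squared standardized difference of $(4+\epsilon)\log p$ suffices.

(iv) When $p\ge N$, no nontrivial test is unbiased conditionally on the pooled covariance matrix. Thus, (i) cannot be obtained from an inequality for the conditional power of a rotation test.

Section 2 gives the test and its properties, and Section 3 discusses their scope. The proofs follow in the Supplementary Material.

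## 2. Unbiased testing of multiple covariance matrices

### 2.1 The test statistic

Consider $K$ independent samples of sizes $n_k$, with sample covariance matrices $S_k$. The hypothesis is
$$H_0:\ \Sigma_1=\cdots=\Sigma_K .$$
Put $\nu_k=n_k-1$, $N=\sum_k\nu_k$ and $\Sigma=K^{-1}\sum_k\Sigma_k$. Let $\omega_{kl}$, $k<l$, be weights summing to one. Throughout, $K\ge2$, $\kappa>0$ and the level $\alpha\in(0,1)$ are fixed, and we assume the following.

**(A1)** The $k$th sample is drawn from $N_p(\mu_k,\Sigma_k)$, with $\mu_k$ unknown and $\Sigma_k$ positive definite.

**(A2)** $\nu_k\ge\kappa N$ for all $k$, and $\omega_{kl}\ge\kappa$ for all $k<l$.

Let $\mathcal H$ be the space of arrays of symmetric $p\times p$ matrices indexed by $k<l$, with the trace inner product. The main statistic of Zheng et al. (2020) is
$$T_{K1}=\|D\|^2,\qquad D=\big(\omega_{kl}^{1/2}(S_k-S_l)\big)_{k<l}\in\mathcal H .$$

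By the Helmert transformation, group $k$ supplies $\nu_k$ independent $N_p(0,\Sigma_k)$ vectors. Let $J$ be a power of two with $1\le\alpha J\le J-1$. Form disjoint batches $0,1,\ldots,J+1$, each containing $m_k=\lfloor\nu_k/(J+2)\rfloor$ vectors from group $k$, and put $m=\sum_km_k$. We take $N$ large enough that $m_k\ge20$.

Write batch $j$ as a $p\times m$ matrix $X_j$, and let $P_k$ be the diagonal projection on the columns from group $k$. The batch version of $\sqrt m\,D$ is
$$d(X)=(XQ_{kl}X^T)_{k<l},\qquad Q_{kl}=(m\omega_{kl})^{1/2}(P_k/m_k-P_l/m_l).$$
Batch 0 sets a bandwidth. Let $z_i$ be $K^{-1/2}$ times the sum of the $i$th vectors of the $K$ groups in that batch, and put
$$b=J^{-1}\sum_{i=1}^{10}(z_{2i-1}^Tz_{2i})^2 .$$

*Step 1: Ranking.* The rows of the Sylvester–Hadamard matrix of order $J$ are orthogonal and form a group $\mathcal W$ under entrywise multiplication, with identity $\mathbf 1$. For $d=(d_1,\ldots,d_J)\in\mathcal H^J$, define
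$$T_w(d)=J^{-1}\sum_{j\ne j'}w_jw_{j'}\langle d_j,d_{j'}\rangle,\qquad w\in\mathcal W .$$
Let $\zeta_w$ be independent standard normal variables, and let $R$ count the $w$ with $T_w+b\zeta_w>T_{\mathbf 1}+b\zeta_{\mathbf 1}$. Set
$$h_b(d)=\mathrm E_\zeta\,\psi(R),\qquad \psi(r)=\min\{1,(\alpha J-r)_+\}.$$
This is a smoothed sign-flip test. Orthogonal sign patterns are the oracle subgroups of Koning and Hemerik (2024).

*Step 2: Correction.* For $S\subset\{1,\ldots,J\}$, evaluate $h_b$ at $d(X_j)$ for $j\in S$ and at $d(X_jV_j)$ for $j\notin S$. Let $h^S$ be the average of this value over independent Haar matrices $V_j\in SO(m)$. With $h=h^{\{1,\ldots,J\}}$, define
$$\tilde h=h-\sum_{j=1}^Jh^{\{j\}}+(J-1)h^{\emptyset},\qquad \phi_0=\alpha+(1-J^{-1})\tilde h .$$
Thus, we subtract the projection of Hájek (1968) with respect to the rotations. This makes the size exact and the slope of the power zero at $H_0$. For large $N$, we show that $\phi_0\in[\alpha/(2J),1]$.

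*Step 3: Enhancement.* Write $\Sigma_k=(\sigma_{kii'})$, and define
$$\tau_{klii'}=\frac{|\sigma_{kii'}-\sigma_{lii'}|}{(\gamma_{kii'}/\nu_k+\gamma_{lii'}/\nu_l)^{1/2}},\qquad \gamma_{kii'}=\sigma_{kii}\sigma_{ki'i'}+\sigma_{kii'}^2 .$$
Estimate these quantities by substituting the second-moment matrices from batches $1,\ldots,J$, with $Jm_k$ in place of $\nu_k$. Select the index $(k,l,i,i')$ with the largest estimate. On batch $J+1$, apply the modified likelihood ratio test to groups $k,l$ and the one or two coordinates $i,i'$. Let $p^*$ be its exact p-value. **The proposed test rejects $H_0$ when**
$$p^*\le\phi_0 .$$
The p-value takes the place of the uniform variable that would be needed to carry out the randomized test $\phi_0$. This combines data splitting (Cox, 1975) with the conditional error principle of Proschan and Hunsberger (1995).

We write $g=P(p^*\le\phi_0)$ for the power of the proposed test, and $g_0=\mathrm E\phi_0$.

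### 2.2 Size and unbiasedness

**Theorem 1.** *There exist $N_0$ and $c>0$, depending only on $(K,\kappa,\alpha,J)$, such that the following hold under (A1)–(A2) for all $N\ge N_0$ and all $p\ge1$. Under $H_0$, $g=g_0=\alpha$. For all covariance matrices,*
$$g\ \ge\ g_0\ \ge\ \alpha+c\min\Big\{1,\ \frac{N\sum_{k<l}\omega_{kl}\,\mathrm{tr}[(\Sigma_k-\Sigma_l)^2]}{\mathrm{tr}(\Sigma^2)}\Big\}.$$
*In particular, the test is strictly unbiased.*

The bound has no remainder term. The proof approximates the second derivative of the power along the segment joining the null to the alternative, with an error that is small relative to the signal. This covers alternatives arbitrarily close to $H_0$.

The next result concerns all tests based on the $p\times N$ matrix $X$ of Helmert vectors. The pooled matrix $A=XX^T$ is sufficient under $H_0$.

**Proposition 1.** *Assume (A1) and $p\ge N$. If a level $\alpha$ test $\phi(X)$ satisfies $\mathrm E(\phi\mid A)\ge\alpha$ almost surely for every $(\Sigma_1,\ldots,\Sigma_K)$, then its power is identically $\alpha$.*

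**Remark 1.** Exact calibration of $T_{K1}$ does not give unconditional unbiasedness either. For $K=2$ and $p=1$, the rotation test rejects when $|\nu_1S_1/A-x_0|>s$, where $x_0=\nu_1/N$ and $s$ is a constant. The slope of its power in the log variance ratio at $H_0$ is proportional to $f(x_0+s)-f(x_0-s)$, where $f(x)=x_+^{\nu_1/2}(1-x)_+^{\nu_2/2}$. It vanishes only if $s<\min(x_0,1-x_0)$ and
$$x_0\operatorname{artanh}(s/x_0)=(1-x_0)\operatorname{artanh}\{s/(1-x_0)\}.$$
Because $x\operatorname{artanh}(s/x)$ is strictly decreasing, the test is biased whenever $n_1\ne n_2$.

**Remark 2.** Finite fourth moments alone cannot replace (A1). For $p=1$, contaminating each population with arbitrarily small probability can raise all variances to a common value. Hence, a test of level $\alpha$ over that class has power at most $\alpha$. This is the argument of Bahadur and Savage (1956).

### 2.3 Power comparison

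Let $D_0$ and $\mathcal C$ be the mean and covariance operator of $D$, so that $\|D_0\|^2=\sum_{k<l}\omega_{kl}\mathrm{tr}[(\Sigma_k-\Sigma_l)^2]$. For $Z\sim N(0,\mathcal C)$, the *normal-reference power* is
$$\pi=P(\|D_0+Z\|^2>q_\alpha),\qquad\text{where } P(\|Z\|^2>q_\alpha)=\alpha .$$
This is the power $T_{K1}$ would have if $D$ were normal and $\mathcal C$ were known. Let $\tau=\max\tau_{klii'}$.

**Theorem 2.** *Let $\epsilon\in(0,1)$, and let $J$ be sufficiently large in terms of $(K,\kappa,\alpha,\epsilon)$. There exists $M\ge N_0$, depending only on these quantities and $J$, such that the following hold under (A1)–(A2) for all $N\ge M$, all $p$, and all covariance matrices.*

*(i) $|g_0-\pi|\le\epsilon$, and therefore $g\ge\pi-\epsilon$.*

*(ii) If $N\ge M\log p$ and $\tau\ge(2+\epsilon)\sqrt{\log p}+M$, then $g\ge1-\epsilon$.*

**Corollary 1.** *Assume (A1)–(A2), and let $p=p_N\to\infty$ with $\log p=o(N)$. One can choose $J=J_N$ so that the test has exact size and is strictly unbiased for all large $N$, and the following hold.*

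*(i) $g\ge\pi-o(1)$, uniformly over the covariance matrices.*

*(ii) If $\max_k\lambda_{\max}^2(\Sigma_k)=o\{\mathrm{tr}(\Sigma^2)\}$, then*
$$g\ge\Phi\Big(\frac{\|D_0\|^2}{\sqrt2\,\|\mathcal C\|_F}-z_{1-\alpha}\Big)-o(1).$$

*(iii) If $\liminf\tau^2/\log p>4$, then $g\to1$.*

Under $H_0$, $2\|\mathcal C\|_F^2=\sigma_K^2[1+\mathrm{tr}(\Sigma^4)/\{\mathrm{tr}(\Sigma^2)\}^2]$, where $\sigma_K^2$ is the null variance of Zheng et al. (2020). Thus, part (ii) recovers the local power of their statistic $T_{K1}$, including its constant, and for $K=2$ that of Li and Chen (2012). For sparse differences, their Corollary 1(iii) requires $\tau^2\ge16\log p$ to first order, even at their smallest permitted threshold. Part (iii) needs only a constant above 4, and uses no threshold.

## 3. Concluding remarks

For normal populations, exact size and unbiasedness are compatible with the asymptotic power of the weighted Frobenius test in every dimension. They are also compatible with enhancement against sparse alternatives. The argument for Step 3 applies to any exact unbiased randomized test, and to any low-dimensional projection selected independently of the last batch.

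The results establish what is attainable. We have not computed $N_0$, it may be large, and Step 2 involves Haar integrals. We therefore make no claim about performance at practical sample sizes. The cases of growing $K$ and of sample sizes of different orders remain open.

## Supplementary Material

### S1. Preliminaries

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(K,\kappa,\alpha,J)$. Terms $o(1)$ tend to zero as $N\to\infty$ with these fixed, uniformly in everything else. We take $N$ large enough that
$$m_k\ge\max(20,\kappa m/2),\qquad (1-3/J)\nu_k\le Jm_k\le\nu_k. \tag{S1}$$

The test is invariant under a common rescaling of the data, so assume $\|\Sigma\|_F=1$. Put
$$\Delta_k=\Sigma_k-\Sigma,\qquad \Sigma_k(t)=\Sigma+t\Delta_k,\qquad \theta=\sqrt m\,D_0,\qquad \delta=\|\theta\| .$$
Write $\mathrm E_t$ for expectation under the covariances $\Sigma_k(t)$, $0\le t\le1$. Since $\Sigma_k(t)\preceq K\Sigma$ and $\omega_{kl}\ge\kappa$,
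$$\|\Sigma_k(t)\|_F\le K,\qquad\|\Delta_k\|_F\le\delta(\kappa m)^{-1/2}.$$
Also, $\mathrm{tr}\,Q_{kl}=0$ and $\|Q_{kl}\|_F\le C$.

Let $a_k$ be the vector of coefficients of $S_k$ in $D$, so that $\kappa\le\|a_k\|^2\le1$. Let $\mathcal K_k(t)$ be the tensor product of $a_ka_k^T$ with the map $B\mapsto2\Sigma_k(t)B\Sigma_k(t)$ on symmetric matrices. That map has squared Frobenius norm $2\{\mathrm{tr}\,\Sigma_k(t)^2\}^2+2\,\mathrm{tr}\,\Sigma_k(t)^4$. Then $\mathcal C=\sum_k\mathcal K_k(1)/\nu_k$. Under $\mathrm E_t$, the vector $d(X_j)$ has mean $t\theta$ and covariance $\mathcal C_t=\sum_k(m/m_k)\mathcal K_k(t)$. Hence,
$$\|\mathcal C_t\|_F\le4K^3/\kappa,\qquad\|\mathcal C_1\|_F\ge\kappa. \tag{S2}$$

The law of $b$ does not depend on $t$, and
$$\mathrm Eb=10/J,\qquad \mathrm Eb^{-4}\le C. \tag{S3}$$
To see the second bound, note that $z_1^Tz_2$ is distributed as $\zeta_0(\sum_i\lambda_i^2\zeta_i^2)^{1/2}$, with independent standard normal $\zeta_i$ and $\sum_i\lambda_i^2=1$. Jensen's inequality gives $\mathrm E|z_1^Tz_2|^{-4/5}\le(\mathrm E|\zeta_0|^{-4/5})^2$. The arithmetic–geometric mean inequality gives $b^{-4}\le C\prod_i|z_{2i-1}^Tz_{2i}|^{-4/5}$, and the factors are independent.

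For $w\in\mathcal W$, write $w\cdot d=(w_jd_j)_j$. Then $T_{w'}(w\cdot d)=T_{ww'}(d)$. The perturbed statistics have no ties almost surely, and $\sum_{r=0}^{J-1}\psi(r)=\alpha J$. Therefore,
$$J^{-1}\sum_{w\in\mathcal W}h_b(w\cdot d)=\alpha,\qquad h_b(-d)=h_b(d). \tag{S4}$$

Finally, $SO(m)$ acts absolutely irreducibly on the traceless symmetric matrices. For such matrices and Haar $V$, Schur orthogonality gives $\mathrm E\,VQV^T=0$ and
$$\mathrm E\langle B,VQV^T\rangle\langle B',VQ'V^T\rangle=\frac{2\langle B,B'\rangle\langle Q,Q'\rangle}{(m-1)(m+2)}. \tag{S5}$$

### S2. Normal replacement

**Lemma 1.** *Let $d_1,\ldots,d_J$ be independent, each of one of the following forms:*

*(a) a constant;*

*(b) $d(X_j)$ plus a constant, under $\mathrm E_t$;*

*(c) $d(xV)$, where $x$ is a fixed $p\times m$ matrix and $V$ is Haar.*

*Replacing them by independent normal vectors with the same means and covariances changes $\mathrm Eh_b(d)$ by $o(1)$, uniformly also in $b>0$, the constants, and the matrices $x$.*

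*Proof.* We first show that, along any sequence with $N\to\infty$, every standardized nonconstant linear functional of a vector of form (b) or (c) tends to $N(0,1)$.

For (b), the functional is a linear combination of independent centered $\chi_1^2$ variables. Each coefficient is repeated at least $\min_km_k$ times, so Lyapunov's theorem applies.

For (c), we use the eigenfunction method of Meckes (2009). Let $Q_1,\ldots,Q_{K-1}$ be an orthogonal basis of the traceless matrices in the span of the $P_k$, with $\|Q_r\|_F^2=m$. Then $\|Q_r\|_{\rm op}\le C$. After scaling, the functional is
$$f(V)=\sum_r\langle B_r,VQ_rV^T\rangle,$$
where the $B_r$ are symmetric and traceless and $\sum_r\|B_r\|_F^2=1$. By (S5), it has mean zero and variance $v\ge c/m$.

With the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$, so its spectral gap is at least $cm$ (Meckes, 2019, Chapter 5). As a sum of matrix coefficients of one irreducible representation, $f$ is a Laplace eigenfunction, with eigenvalue $\lambda\ge cm$. Moreover,
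$$|\nabla f|=\Big\|\sum_r[B_r,VQ_rV^T]\Big\|_F$$
is bounded by $C$ and is $C$-Lipschitz. The Poincaré inequality gives $\mathrm{Var}|\nabla f|^2\le C/m$, whereas $\mathrm E|\nabla f|^2=\lambda v\ge c$. Thus, $|\nabla f|^2/(\lambda v)\to1$ in $L^1$. By integration by parts, the characteristic function $\varphi$ of $f/\sqrt v$ satisfies
$$\varphi'(s)=-s\,\mathrm E\big\{e^{isf/\sqrt v}|\nabla f|^2/(\lambda v)\big\}=-s\{\varphi(s)+o(1)\}.$$
It follows that $\varphi(s)\to e^{-s^2/2}$.

Now fix $\zeta$ and all arguments except $d_j$. Each $T_w-T_{\mathbf 1}$ is affine in $d_j$. Express these differences through an $L^2$-orthonormal basis of their centered span, which has dimension at most $J-1$. In these coordinates, $\psi(R)$ is constant on each of at most $2^{J-1}$ convex sets.

Along any subsequence on which the dimension is constant, the coordinates converge to a standard normal vector by the Cramér–Wold theorem. Weak convergence to a nondegenerate normal law is uniform over convex sets (Ranga Rao, 1962). Because the sequence was arbitrary, replacing $d_j$ costs $o(1)$ uniformly in the fixed values. Replace the $J$ arguments in turn. ∎

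Suppose that $d_j$ is constant and all other arguments have form (c). Their normal replacements are symmetric, so the replaced vector has a law invariant under multiplication by $w_jw$, for each $w\in\mathcal W$. By (S4),
$$\mathrm Eh_b(d)=\alpha+o(1). \tag{S6}$$
In particular, $h^{\{j\}}$ and its average $h^\emptyset$ are $\alpha+o(1)$ uniformly over the data. Hence, for large $N$,
$$\tilde h=h-\alpha+o(1),\qquad \alpha/(2J)\le\phi_0\le1. \tag{S7}$$

### S3. The normal model

Let $G_b(\theta,\mathcal B)=\mathrm Eh_b(d)$ for independent $d_j\sim N(\theta,\mathcal B)$. In this section, $\theta$ is arbitrary.

**Lemma 2.** *We have $G_b(\theta,\mathcal B)\ge G_b(0,\mathcal B)=\alpha$. If $\|\mathcal B\|_F\le L$ and $L^{-1}\le b\le L$, then*
$$G_b(\theta,\mathcal B)\ge\alpha+c\min(1,\|\theta\|^2),$$
*where $c$ may also depend on $L$.*

*Proof.* The identity at zero follows from (S4). The vectors $Y_w=J^{-1/2}\sum_jw_jd_j$ are independent with covariance $\mathcal B$. They are centered, except that $\mathrm EY_{\mathbf 1}=\sqrt J\theta$. Also, $\|Y_w\|^2-T_w$ does not depend on $w$.

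Put $\xi_w=\|Y_w\|^2-\mathrm{tr}\,\mathcal B$. Take an independent $\rho\in\{\lfloor\alpha J\rfloor,\lceil\alpha J\rceil\}$ with mean $\alpha J$, so that $\psi(r)=P(\rho>r)$. Let $\Theta$ be the $\rho$th largest of the $\xi_w+b\zeta_w$, $w\ne\mathbf 1$. Then
$$G_b(\theta,\mathcal B)=P(\xi_{\mathbf 1}+b\zeta_{\mathbf 1}>\Theta). \tag{S8}$$

Diagonalize $\mathcal B$ and use the Poisson representation of the noncentral chi-square law. This shows that $\xi_{\mathbf 1}$ is distributed as $\xi+\Pi$, where $\xi$ has the central law, $\Pi\ge0$ is independent of $\xi$, and
$$\mathrm E\Pi=J\|\theta\|^2,\qquad\mathrm{Var}\,\Pi=4J\langle\theta,\mathcal B\theta\rangle .$$
Consequently,
$$G_b(\theta,\mathcal B)-\alpha=\mathrm E\Big\{\Phi\Big(\frac{\xi-\Theta+\Pi}b\Big)-\Phi\Big(\frac{\xi-\Theta}b\Big)\Big\}\ge0 .$$
Under the stated bounds, $\xi-\Theta$ has a bounded second moment and is independent of $\Pi$. The right side is therefore at least $c\,\mathrm E\min(1,\Pi)$. By the Cauchy–Schwarz inequality, for $\theta\neq0$,
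$$\mathrm E\min(1,\Pi)\ge\mathrm E\frac{\Pi}{1+\Pi}\ge\frac{(\mathrm E\Pi)^2}{\mathrm E\Pi+\mathrm E\Pi^2}\ge\frac{J\|\theta\|^2}{1+4L+J\|\theta\|^2}.\qquad∎$$

By (S3), $b$ lies in a fixed compact subset of $(0,\infty)$ with probability at least $1/2$. Together with (S2), this gives a constant $c_1>0$ such that, for every unit vector $e$ and real $x$,
$$\mathrm E\,G_b(xe,\mathcal C_t)\ge\alpha+c_1\min(1,x^2),\quad\text{with equality at }x=0. \tag{S9}$$

### S4. The second derivative of the power

The next lemma shows that changing the covariance matrices acts, to leading order, as a translation of the batch statistics. Define
$$\theta(V)=\Big(\sum_r\mathrm{tr}(VQ_{kl}V^TP_r)\Delta_r\Big)_{k<l}.$$
Then $\mathrm E_t\,d(X_jV)=t\theta(V)$, $\theta(I)=\theta$, and $\|\theta(V)\|\le C\delta$. For Haar $V$, (S5) gives
$$\mathrm E\|\theta(V)\|^2\le C\delta^2/m^2. \tag{S10}$$

**Lemma 3.** *Let $\delta\le1$. Fix $b>0$ and $V_1,\ldots,V_J\in SO(m)$, and put $d=(d(X_jV_j))_j$, $\boldsymbol\theta=(\theta(V_j))_j$ and $C_b=C(1+b^{-4})$. For deterministic $v,v'\in\mathcal H^J$ and $t\in[0,1]$:*

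*(a) $|\mathrm E_t\nabla^2h_b(d)[v,v']|\le C_b\|v\|\|v'\|$;*

*(b) $\mathrm E_t|\partial_s^3h_b(d+sv)|\le C_b$ if $|s|\le1$ and $\|v\|^2\le J$;*

*(c) $|\partial_t^2\mathrm E_th_b(d)-\mathrm E_t\nabla^2h_b(d)[\boldsymbol\theta,\boldsymbol\theta]|\le C_b\,\delta^2m^{-1/2}$.*

*Proof.* We have $h_b(d)=f(u)$, where $u=(\langle d_j,d_{j'}\rangle)_{j<j'}$. Because $f$ is obtained by Gaussian smoothing at scale $b$, its derivatives of orders one to four are bounded by $C_b$.

*Moments.* A *letter* is either a deterministic $p\times p$ matrix, or a matrix $X_jAX_j^T$ with deterministic $A$. A *word* is the trace of a product of at least two letters, in which no two cyclically adjacent letters are random letters from the same batch. The *size* of a deterministic letter is its Frobenius norm. The size of $X_jAX_j^T$ is $\|A\|_F+\|\mathrm E_tX_jAX_j^T\|_F$. The size of a word is the product of the sizes of its letters.

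We claim that, for a word $y$ of length $r$ and even $q$,
$$(\mathrm E_ty^q)^{1/q}\le C_{q,r}\,\mathrm{size}(y). \tag{S11}$$
Split each random letter into its mean and its centered part. It suffices to treat words made of deterministic and centered letters. Expand $\mathrm E_ty^q$ by Wick's formula, using
$$\mathrm E_t(X_j)_{ia}(X_j)_{i'a'}=\sum_k\Sigma_k(t)_{ii'}(P_k)_{aa'} .$$
Centering removes the pairings within a letter. Each remaining term is a product of traces of $m\times m$ matrices and traces of $p\times p$ matrices.

Every $m\times m$ trace alternates projections with at least two of the matrices $A$ or $A^T$. Every $p\times p$ trace has at least two factors among the deterministic letters, their transposes, and the $\Sigma_k(t)$. Indeed, a lone $\Sigma_k(t)$ would require adjacent letters from the same batch. Now $|\mathrm{tr}(B_1\cdots B_s)|\le\prod_i\|B_i\|_F$ for $s\ge2$, and $\|\Sigma_k(t)\|_F\le K$. This proves (S11).

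The letters $X_jV_jQ_{kl}V_j^TX_j^T$ have size at most $C$, because $\delta\le1$. Thus, the coordinates of $u$ are sums of words of bounded size, and $\langle v_j,d_{j'}\rangle$ is a sum of words of size at most $C\|v\|$. Since $u$ is quadratic in $d$, the chain rule and Hölder's inequality give (a) and (b).

*Differentiation in $t$.* The Gaussian heat equation gives $\partial_t\mathrm E_tF=\mathrm E_t\mathcal LF$ for smooth $F$ with polynomially bounded derivatives, where
$$\mathcal L=\frac12\sum_{j,k}\sum_{i,i',a,a'}(\Delta_k)_{ii'}(P_k)_{aa'}\frac{\partial^2}{\partial(X_j)_{ia}\,\partial(X_j)_{i'a'}} .$$
On a product of words, $\mathcal L$ contracts two occurrences of the same matrix $X=X_j$. There are two types of contraction.

In the first type, both occurrences belong to one letter $XAX^T$. That letter becomes $\sum_k\mathrm{tr}(AP_k)\Delta_k$, whose norm is at most $C\delta\|A\|_F$. The size is therefore multiplied by at most $C\delta$.

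In the second type, they belong to different letters. Let $B,B'$ denote nonempty products of letters. Up to transposition and cyclic reordering, the possible results, summed over $k$, are
$$\begin{aligned}
\mathrm{tr}(XAX^TB)\,\mathrm{tr}(XA'X^TB')&\ \mapsto\ \mathrm{tr}(XAP_kA'X^TB'\Delta_kB),\\
\mathrm{tr}(XAX^TBXA'X^TB')&\ \mapsto\ \mathrm{tr}(\Delta_kB)\,\mathrm{tr}(XAP_kA'X^TB'),\\
\mathrm{tr}(XAX^TBXA'X^TB')&\ \mapsto\ \mathrm{tr}(XAP_kA'^TX^TB^T\Delta_kB').
\end{aligned}$$
These are again products of words, because the neighbors of the merged letter were already adjacent to a letter of batch $j$. The merged letter has size at most $C\|A\|_F\|A'\|_F$, since $|\mathrm{tr}(AP_kA'P_r)|\le\|A\|_F\|A'\|_F$. The new letter $\Delta_k$ has size at most $C\delta m^{-1/2}$. Hence, this type multiplies the product of the sizes by at most $C\delta m^{-1/2}$.

Put $\Gamma(F,F')=\mathcal L(FF')-F\mathcal LF'-F'\mathcal LF$. On words, $\Gamma$ involves only the second type. The chain rule gives
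$$\mathcal Lf(u)=\sum_if_i\,\mathcal Lu_i+\frac12\sum_{i,i'}f_{ii'}\,\Gamma(u_i,u_{i'}),$$
and a second application gives
$$\mathcal L^2f(u)=\sum_if_i\,\mathcal L^2u_i+\sum_{i,i'}f_{ii'}\,\mathcal Lu_i\,\mathcal Lu_{i'}+\mathcal R. \tag{S12}$$
Each of the boundedly many terms of $\mathcal R$ is a derivative of $f$ of order two to four, multiplied by one of
$$\Gamma(u,\mathcal Lu),\quad \mathcal L\Gamma(u,u),\quad \mathcal Lu\,\Gamma(u,u),\quad \Gamma(u,\Gamma(u,u)),\quad \Gamma(u,u)\Gamma(u,u),$$
with indices suppressed. Each involves two contractions, at least one of the second type. By (S11) and Hölder's inequality, $\mathrm E_t|\mathcal R|\le C_b\delta^2m^{-1/2}$.

Finally, write $\theta_j=\theta(V_j)$. For $j\ne j'$,
$$\mathcal L\langle d_j,d_{j'}\rangle=\langle\theta_j,d_{j'}\rangle+\langle d_j,\theta_{j'}\rangle,\qquad\mathcal L^2\langle d_j,d_{j'}\rangle=2\langle\theta_j,\theta_{j'}\rangle .$$
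Thus, the two sums in (S12) add up to $\nabla^2h_b(d)[\boldsymbol\theta,\boldsymbol\theta]$, which proves (c). ∎

### S5. Proof of Theorem 1

Let $\beta(t)=\mathrm E_t\tilde h$. We first show that
$$\beta(0)=\beta'(0)=0. \tag{S13}$$
Give batch $j$ its own parameter $t_j$, for $1\le j\le J$. The expectation of the bounded function $\tilde h$ is smooth in $(t_1,\ldots,t_J)$. If all parameters except $t_j$ vanish, the other batches have rotation invariant laws. Then $\mathrm Eh=\mathrm Eh^{\{j\}}$, and $\mathrm Eh^{\{j'\}}=\mathrm Eh^\emptyset$ for $j'\ne j$. Hence, $\mathrm E\tilde h$ vanishes on every coordinate axis, which gives (S13). In particular, $g_0=\alpha$ under $H_0$.

*Small signals.* Let $0<\delta\le1/2$. Let $d^S$ be the argument of $h_b$ in the definition of $h^S$. Let $v^S$ have components $\theta/\delta$ for $j\in S$ and zero otherwise. Put
$$F_{S,t}(s)=\mathrm E_t\,h_b(d^S+sv^S),$$
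where the expectation also covers $b$ and the rotations. By Lemma 3(b) and (S3), $|F_{S,t}'''|\le C_2$ on $[-1,1]$ for a constant $C_2$.

Apply Lemma 3(c) conditionally on $b$ and the rotations, with $V_j=I$ for $j\in S$. By Lemma 3(a) and (S10), replacing $\boldsymbol\theta$ by $\delta v^S$ costs $O(\delta^2/m)$ on average. Therefore,
$$\partial_t^2\mathrm E_th^S=\delta^2\{F_{S,t}''(0)+O(m^{-1/2})\}. \tag{S14}$$
By Taylor's theorem, whenever $s>0$ and $|s_0|+s\le1$,
$$\big|F_{S,t}''(s_0)-s^{-2}\{F_{S,t}(s_0+s)+F_{S,t}(s_0-s)-2F_{S,t}(s_0)\}\big|\le C_2s. \tag{S15}$$

If $|S|\le1$, then $F_{S,t}=\alpha+o(1)$ uniformly, by (S6). Taking $s_0=0$ and $s$ arbitrarily small in (S15) gives $F_{S,t}''(0)=o(1)$.

If $S=\{1,\ldots,J\}$, Lemma 1 gives
$$F_{S,t}(s)=\mathrm E\,G_b\{(t\delta+s)\theta/\delta,\ \mathcal C_t\}+o(1).$$
Fix $\delta_0=\min\{1/2,c_1/(4C_2)\}$, and suppose that $\delta\le\delta_0$. Use (S9) and (S15) with $s_0=-t\delta$ and $s=\delta_0$, and then move from $s_0$ to zero using the bound on the third derivative. This yields
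$$F_{S,t}''(0)\ge2c_1-2C_2\delta_0-o(1)\ge3c_1/2-o(1).$$
By (S14), for large $N$ we have $\beta''(t)\ge c_1\delta^2$ on $[0,1]$. With (S13), this gives $\beta(1)\ge c_1\delta^2/2$.

*Other signals.* If $\delta>\delta_0$, then (S7), Lemma 1 and (S9) give, for large $N$,
$$\beta(1)\ge c_1\min(1,\delta^2)-o(1)\ge\tfrac12c_1\min(1,\delta^2).$$
Since $g_0=\alpha+(1-J^{-1})\beta(1)$ and $m\ge cN$, the bound on $g_0$ follows.

*Enhancement.* The two-sample modified likelihood ratio test has a continuous, parameter-free null law. It is unbiased at every level when both degrees of freedom are at least the dimension (Sugiura and Nagao, 1968). Conditionally on batches $0,\ldots,J$, the selected index and $\phi_0\in[0,1]$ are fixed. Hence, the conditional probability of $p^*\le\phi_0$ is at least $\phi_0$, with equality under $H_0$. Taking expectations completes the proof. ∎

### S6. Proofs of Theorem 2 and Corollary 1

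*Theorem 2(i).* By (S7) and Lemma 1,
$$|g_0-\mathrm E\,G_b(\theta,\mathcal C_1)|\le J^{-1}+o(1).$$
Since $\mathrm Eb=10/J$, it suffices to show that $G_b(\theta,\mathcal C_1)-\pi\to0$ along every sequence satisfying (S1) with $J\to\infty$ and deterministic $b\to0$. The constants in this argument do not depend on $J$.

Put $\mathcal C'=Jm\mathcal C$ and $\mathcal C''=\mathcal C_1-\mathcal C'$. By (S1), $0\preceq\mathcal C''\preceq3\mathcal C'/(J-3)$. By (S2), $\|\mathcal C'\|_F$ is bounded away from zero and infinity. In (S8), write $Y_{\mathbf 1}=Y'+Z''$, with independent $Y'\sim N(\sqrt J\theta,\mathcal C')$ and $Z''\sim N(0,\mathcal C'')$. Put
$$U=\|Y'\|^2-\mathrm{tr}\,\mathcal C',\qquad v^2=\mathrm{Var}\,U=2\|\mathcal C'\|_F^2+4J\langle\theta,\mathcal C'\theta\rangle .$$
Then $\pi=P(U>q)$, where $q$ is the upper $\alpha$ quantile of the central version $U_0$ of $U$. The difference
$$\xi_{\mathbf 1}-U=2\langle Y',Z''\rangle+\|Z''\|^2-\mathrm{tr}\,\mathcal C''$$
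has mean zero and variance $O(v^2/J)$.

Pass to a subsequence on which $\|\mathcal C'\|_F$ and each ordered eigenvalue of $\mathcal C'$ converge, padding the eigenvalues with zeros. Then $U_0$ converges in law to a nondegenerate variable $\sum_i\lambda_i(\zeta_i^2-1)+\sigma\zeta_0$. This variable is either normal or has an independent scaled $\chi_1^2$ summand. Its law is therefore continuous with an interval as support, so its upper $\alpha$ quantile is unique.

The independent variables $\xi_w+b\zeta_w$, $w\ne\mathbf 1$, have the same limit law. Since $\rho/(J-1)\to\alpha$, we obtain $\Theta-q\to0$ in probability. Thus, (S8) equals $P\{U>q+o_P(v)\}$.

For a quadratic polynomial $f$ in normal variables, $P(|f|\le x\|f\|_{L^2})\le Cx^{1/2}$ with a universal constant (Carbery and Wright, 2001). Applying this to $U-q$, whose $L^2$ norm is at least $v$, proves (i).

*Theorem 2(ii).* Write $e=(k,l,i,i')$. Let $\hat e$ be the selected index, and let $e^*$ maximize $\tau_e$. Let $Z_e$ be the error of the estimated covariance difference, divided by its true standard deviation. Products of two normal coordinates, once standardized, have uniformly bounded subexponential norms. Bernstein's inequality therefore gives
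$$P(|Z_e|>x)\le2\exp\{-x^2/(2+Cx/\sqrt N)\},$$
and the same bound holds for each standardized sample covariance. There are at most $K^2p^2$ indices.

Fix $\eta\in(0,\epsilon/2)$. There is $M_1$ such that, if $M$ is large and $N\ge M\max(1,\log p)$, the following hold together with probability at least $1-\eta$:

- $\max_e|Z_e|\le(2+\eta)\sqrt{\log p}+M_1$;
- $|Z_{e^*}|\le M_1$;
- every estimated standard deviation is within a factor $1+\eta$ of its true value.

On this event, comparing the estimates at $\hat e$ and $e^*$ and using (S1) gives
$$\tau_{\hat e}\ge(1+\eta)^{-2}(1-3/J)^{1/2}\tau-(2+\eta)\sqrt{\log p}-2M_1\ge M/2-2M_1,$$
provided that $\eta$ and $1/J$ are small enough in terms of $\epsilon$.

Condition on batches $0,\ldots,J$. Let $\Omega_k,\Omega_l$ be the selected population submatrices, and put $x=\|\Omega_k^{-1/2}\Omega_l\Omega_k^{-1/2}-I\|_{\rm op}$. Since $|\sigma_{kii'}-\sigma_{lii'}|\le x\gamma_{kii'}^{1/2}$, we have $x\ge\tau_{\hat e}/\sqrt N$. Some log eigenvalue of $\Omega_k^{-1}\Omega_l$ has absolute value at least $\log(1+x)$.

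Let $y_r$ be the corresponding sample log eigenvalues from batch $J+1$. By the min–max principle, they differ from their population values by $O_P(m^{-1/2})$, uniformly in $\Omega_k,\Omega_l$. The modified likelihood ratio statistic is
$$\sum_r\Big\{(m_k+m_l)\log\frac{m_k+m_le^{y_r}}{m_k+m_l}-m_ly_r\Big\},$$
and each summand lies between $cm\min(1,y_r^2)$ and $my_r^2$. Its null quantile at level $\alpha/(2J)$ is thus bounded. On the event above,
$$\sqrt m\min\{1,\log(1+x)\}\ge c\min(\sqrt M,\ M/2-2M_1),$$
which tends to infinity with $M$. For large $M$, we therefore have $p^*\le\alpha/(2J)$ with conditional probability at least $1-\eta$. By (S7), $g\ge1-2\eta\ge1-\epsilon$. ∎

*Corollary 1.* Take $J^{(r)}$ and $M^{(r)}$ from Theorem 2 with $\epsilon=1/r$. For each large $N$, use the largest $r\le N$ with $M^{(r)}\le\min\{N/\log p,(\log p)^{1/4}\}$. Then $r\to\infty$, and Theorems 1 and 2 give exact size, strict unbiasedness, (i) and (iii).

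Under the condition in (ii), $\|\mathcal C\|_{\rm op}=o(\|\mathcal C\|_F)$. By Lyapunov's theorem, $(\|Z\|^2-\mathrm{tr}\,\mathcal C)/(\sqrt2\|\mathcal C\|_F)$ tends to $N(0,1)$. Also,
$$\mathrm{Var}\langle D_0,Z\rangle\le\|\mathcal C\|_{\rm op}\|D_0\|^2=o\{(\|\mathcal C\|_F+\|D_0\|^2)^2\}.$$
Hence, $\pi=\Phi\{\|D_0\|^2/(\sqrt2\|\mathcal C\|_F)-z_{1-\alpha}\}+o(1)$, and (ii) follows from (i). ∎

### S7. Proof of Proposition 1

Here $P_k$ denotes the $N\times N$ projection on the columns of group $k$. Since $p\ge N$, we may write $X=LV$, where $L$ is a measurable $p\times N$ factor of $A$ with full column rank and $V\in O(N)$. Under $H_0$, $V$ is Haar and independent of $A$. In general, its conditional density given $A$ is proportional to
$$e_B(V)=\exp\Big\{-\sum_k\mathrm{tr}(B_kVP_kV^T)\Big\},\qquad B_k=\tfrac12L^T\Sigma_k^{-1}L .$$
The $B_k$ range over all positive definite matrices as the $\Sigma_k$ do. Apply the hypothesis to a countable dense set of parameters and use continuity. For almost every $A$, this gives
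$$F(B)=\int\{\phi(LV)-\alpha\}e_B(V)\,dV\ge0$$
for all positive definite $B=(B_1,\ldots,B_K)$. The hypothesis under $H_0$ and the level condition also give $\int\{\phi(LV)-\alpha\}\,dV=0$ for almost every $A$.

For $O\in O(N)$, we have $e_{OBO^T}(V)=e_B(O^TV)$. Its Haar average over $O$ does not depend on $V$. The nonnegative continuous function $O\mapsto F(OBO^T)$ therefore has integral zero, and so it vanishes. Thus, $F(B)=0$ for all $B$, and the power is identically $\alpha$. ∎
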